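# A short proof of the wavelet thresholding risk bound for biased data in Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Wang and Zhou bounded the $L_p$ risk of a hard thresholding wavelet density estimator built from i.i.d. biased observations. Their theorem concerns Sobolev balls of compactly supported densities in $W_r^N$, with $1\le r<p<\infty$, $N>1/r$ and a weight bounded away from zero and infinity. We give a short, self-contained proof, based on one scalar inequality and one exponential moment. A separate argument shows that the extra logarithmic factor in the boundary case $r=p/(2N+1)$ can be dropped.

**MSC:** 62G07; 62G20; 42C40

**Keywords:** biased data; hard thresholding; Sobolev spaces; $L_p$ risk

## 1 Introduction

A sampling mechanism often favours some values of a random variable $X$ over others. The density $f$ of $X$ must then be estimated from i.i.d. observations $Y_1,\dots,Y_n$ with density

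$$f^Y(x)=\frac{g(x)f(x)}{\mu},\qquad \mu=Eg(X),\tag{1.1}$$

where the weight $g$ is known and $\mu$ is not. Blood alcohol levels recorded among arrested drivers are a standard example [1].

Vardi [2] treated such data by maximum likelihood in 1982, Jones [3] by kernels in 1991, and Efromovich [4] by Fourier series in 2004. Wavelet thresholding for direct samples was analysed in 1996 by Donoho, Johnstone, Kerkyacharian and Picard [5] and by Delyon and Juditsky [6]. In 2010, Chesneau [7] studied block thresholding for (1.1). In 2013, Wang, Wang and Zhou [8, Theorem 3.4] obtained the $L_p$ rates of hard thresholding over Sobolev balls.

The proof in [8] sorts the coefficients into four classes. It derives a moment bound from Rosenthal's inequality and a deviation bound from Bernstein's inequality, each time treating the estimate of $\mu$ separately. It then joins the two bounds by Hölder's inequality.

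The shortest earlier route known to us replaces the four classes by an inequality from [6]. For a coefficient $\beta$, noise $\xi$ and threshold $\lambda$, it bounds the error by a multiple of

$$\min(|\beta|,\lambda)+|\xi|\,I\{|\xi|\ge\lambda/2\}.\tag{1.2}$$

That route also uses both a moment bound and a deviation bound; see [9, Section 3.2]. Alternatively, one can work on the event that all the noise is small [10, 11], and then account for its complement.

In this paper, we prove the theorem of [8], for the same estimator and the whole parameter range, without estimating the probability of any event. Two changes make this possible.

1. We replace the last term of (1.2) by $(2|\xi|-\lambda)_+$. Since $x_+\le e^x$, one exponential moment controls this term as well as the linear part of the estimator.
2. We centre before dividing by the weight. Each coefficient error is then a bounded multiple of a single centred average, so the error in estimating $\mu$ never appears.

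Neither Rosenthal's nor Bernstein's inequality is invoked. An integration by parts replaces the Besov embeddings and the approximation theorem quoted in [8].

The ingredients have precedents. Lemma 2.2 is a variant of (1.2), and positive-part remainders are familiar from soft thresholding and bandwidth selection [12]. The centring is the classical device for ratio estimators [13]. The exponential moment is computed as in the first step of the usual proof of Bernstein's inequality, and the final sum over levels follows [5, 8].

Sections 2 and 3 contain the complete proof. Section 4 sharpens the boundary case and is not needed for the theorem of [8].

## 2 Preliminaries

Throughout, $N$ is a positive integer, $1\le r<p<\infty$, $N>1/r$, and $0<g_1\le g\le g_2<\infty$. Put

$$N'=N-\frac1r+\frac1p,\qquad D=2\Big(N-\frac1r\Big)+1,\qquad p_*=r(2N+1).$$

Then

$$D>1,\qquad p_*=rD+2,\qquad 2N'=D-1+\frac2p.\tag{2.1}$$

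We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the fixed parameters, and in particular not on $n,j,k$ or $f$. We write $a\sim b$ if $a\lesssim b\lesssim a$.

### 2.1 Wavelets

Let $\varphi$ be an orthonormal, compactly supported, $N+1$ regular scaling function with wavelet $\psi$. Regularity means that $\varphi\in C^{N+1}$ and $\int x^m\psi(x)\,dx=0$ for $0\le m\le N$. Fix an integer $B$ such that $\varphi$ and $\psi$ are bounded by $B$ and vanish outside $[-B,B]$.

Write $h_{jk}(x)=2^{j/2}h(2^jx-k)$. Every $f\in L_2(\mathbb R)$ has the expansion

$$f=\sum_k\alpha_{j_0k}\varphi_{j_0k}+\sum_{j\ge j_0}\sum_k\beta_{jk}\psi_{jk},\qquad \alpha_{jk}=\int f\varphi_{jk},\quad\beta_{jk}=\int f\psi_{jk}.\tag{2.2}$$

Both $\varphi_{jk}$ and $\psi_{jk}$ vanish outside $I_{jk}=2^{-j}[k-B,k+B]$. For fixed $j$, a point lies in at most $2B+1$ of these intervals. Hence, for $h\in\{\varphi,\psi\}$, we have $(\sum_k|a_kh_{jk}|)^p\lesssim\sum_k|a_kh_{jk}|^p$. Integration gives

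$$\Big\|\sum_k|a_kh_{jk}|\Big\|_p\lesssim2^{j(\frac12-\frac1p)}\|a\|_{\ell_p}.\tag{2.3}$$

### 2.2 Sobolev space

Let $\tilde W_r^N(A,L)$ be the set of probability densities $f\in W_r^N(\mathbb R)$ that satisfy $\|f^{(N)}\|_r\le L$ and vanish outside some interval $S$ of length $A$. This is the sense in which the support condition is used in [8].

From now on, $f\in\tilde W_r^N(A,L)$. Taylor's formula at the left end of $S$ gives

$$\|f\|_\infty\le A^{N-1}\|f^{(N)}\|_1\le A^{N-1/r}L=:M.\tag{2.4}$$

### 2.3 Auxiliary lemmas

**Lemma 2.1** *For all $j$ and $k$,*

$$|\beta_{jk}|^r\lesssim2^{-jrD/2}\int_{I_{jk}}|f^{(N)}|^r,\qquad \|\beta_{j\cdot}\|_{\ell_r}\lesssim2^{-jD/2}.$$

*Proof* By the vanishing moments, $\psi=\Psi^{(N)}$ for a bounded function $\Psi$ supported in $[-B,B]$. Integrating by parts $N$ times, we get

$$|\beta_{jk}|=2^{-jN}\Big|\int f^{(N)}\Psi_{jk}\Big|\lesssim2^{-j(N-1/2)}\int_{I_{jk}}|f^{(N)}|.$$

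Hölder's inequality gives the first bound. Summing it over $k$ gives the second. □

**Lemma 2.2** *Let $\beta,\xi\in\mathbb R$, $y=\beta+\xi$ and $\lambda>0$. Then*

$$\big|yI\{|y|\ge\lambda\}-\beta\big|\le\min(|\beta|,2\lambda)+(2|\xi|-\lambda)_+.$$

*Proof* Put $z=(2|\xi|-\lambda)_+$. Thresholding moves $y$ by at most $\lambda$, so the left side is at most $\lambda+|\xi|\le2\lambda+z$.

It is also at most $|\beta|+z$. If $|y|<\lambda$, it equals $|\beta|$. Otherwise it equals $|\xi|$, and $\lambda\le|\beta|+|\xi|$ gives $|\xi|\le|\beta|+2|\xi|-\lambda$. □

## 3 Main results

The estimator of [8] is

$$\hat f_n=\sum_k\hat\alpha_{j_0k}\varphi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{jk}I\{|\hat\beta_{jk}|\ge\lambda_j\}\psi_{jk},\tag{3.1}$$

where

$$\hat\alpha_{jk}=\frac{\hat\mu}n\sum_{i=1}^n\frac{\varphi_{jk}(Y_i)}{g(Y_i)},\qquad\hat\beta_{jk}=\frac{\hat\mu}n\sum_{i=1}^n\frac{\psi_{jk}(Y_i)}{g(Y_i)},\qquad\hat\mu=\frac n{\sum_{i=1}^n1/g(Y_i)}.$$

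The levels $j_0,j_1\ge0$ and the thresholds satisfy

$$2^{j_0}\sim\begin{cases}\big((\ln n)^{\frac{p-r}r}n\big)^{\frac1{2N+1}},&p<p_*,\\ n^{(1-2/p)/D},&p\ge p_*,\end{cases}\tag{3.2}$$

$$2^{j_1}\sim\begin{cases}n^{\frac N{N'(2N+1)}},&p<p_*,\\ (n/\ln n)^{1/D},&p\ge p_*,\end{cases}\tag{3.3}$$

$$\lambda_j=c\sqrt{j/n}.\tag{3.4}$$

As in [8], the constant $c$ must be large enough. Here any fixed $c\ge2K+4$ will do, where

$$\kappa=g_2/g_1,\qquad K=\kappa^2Me^{2\kappa B}.$$

If $I_{jk}$ misses $S$, the corresponding true and empirical coefficients vanish almost surely. Thus only $O(2^j)$ indices $k$ matter at level $j$, and we restrict all sums to them.

**Lemma 3.1** *Let $(\hat\theta,\theta)$ be $(\hat\alpha_{jk},\alpha_{jk})$ or $(\hat\beta_{jk},\beta_{jk})$. If $t\ge0$ and $t^22^j\le n$, then*

$$E\exp\big(t\sqrt n\,|\hat\theta-\theta|\big)\le2e^{Kt^2}.$$

*Proof* Let $h$ be the corresponding basis function, so that $\theta=\int hf$. The definition of $\hat\mu$ gives the identity

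$$\hat\theta-\theta=\frac{\hat\mu}{g_2}\cdot\frac1n\sum_{i=1}^n\eta_i,\qquad\eta_i=\frac{g_2}{g(Y_i)}\big(h(Y_i)-\theta\big),$$

and $0<\hat\mu/g_2\le1$. By (1.1), (2.4) and $\mu\ge g_1$,

$$E\eta_i=\frac{g_2}\mu\int(h-\theta)f=0,\qquad E\eta_i^2\le\kappa^2\int(h-\theta)^2f\le\kappa^2\int h^2f\le\kappa^2M.$$

Also $|\eta_i|\le2\kappa B2^{j/2}$. Hence $x=\pm t\eta_i/\sqrt n$ satisfies $|x|\le2\kappa B$, and so $e^x\le1+x+e^{2\kappa B}x^2$. By independence,

$$E\exp\Big(\pm\frac t{\sqrt n}\sum_{i=1}^n\eta_i\Big)\le\Big(1+\frac{Kt^2}n\Big)^n\le e^{Kt^2}.$$

Adding the bounds for the two signs proves the lemma. □

**Lemma 3.2** *Let $Z_{jk}=(2|\hat\beta_{jk}-\beta_{jk}|-\lambda_j)_+$ and $c\ge2K+4$. If $j\ge1$ and $j2^j\le n$, then $EZ_{jk}\le4n^{-1/2}e^{-2j}$.*

*Proof* By $x_+\le e^x$ and Lemma 3.1 with $t=\sqrt j$,

$$EZ_{jk}=\frac2{\sqrt{jn}}\,E\Big(\sqrt{jn}\,|\hat\beta_{jk}-\beta_{jk}|-\frac{cj}2\Big)_+\le\frac4{\sqrt n}\,e^{(K-c/2)j}.\qquad\square$$

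The next lemma reduces the problem to a deterministic one. Set

$$\delta=\sqrt{\frac{\ln n}n},\qquad V=\sqrt{\frac{2^{j_0}}n},\qquad T=2^{-j_1N'},\qquad U=\sum_{j=j_0}^{j_1}\sum_k\min(|\beta_{jk}|,\delta)\,|\psi_{jk}|.$$

**Lemma 3.3** *If $c\ge2K+4$, $1\le j_0\le j_1$ and $j_12^{j_1}\le n$, then*

$$E\|\hat f_n-f\|_p\lesssim V+\|U\|_p+T.$$

*Proof* Subtract (2.2) from (3.1). The difference has three parts.

(i) *The scaling coefficients.* Lemma 3.1 with $t=1$, and $x^p\lesssim e^x$ for $x\ge0$, give $E|\hat\alpha_{j_0k}-\alpha_{j_0k}|^p\lesssim n^{-p/2}$. By (2.3) and Jensen's inequality, this part has expected norm

$$\lesssim2^{j_0(\frac12-\frac1p)}\big(2^{j_0}n^{-p/2}\big)^{1/p}=V.$$

(ii) *The levels $j_0\le j\le j_1$.* Here $\lambda_j\lesssim\delta$. By Lemma 2.2, this part is bounded pointwise by a multiple of $U+\sum_{j,k}Z_{jk}|\psi_{jk}|$. By Lemma 3.2,

$$\sum_{j=j_0}^{j_1}\sum_kEZ_{jk}\,\|\psi_{jk}\|_p\lesssim n^{-1/2}\sum_{j\ge1}2^{3j/2}e^{-2j}\lesssim n^{-1/2}\le V.$$

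(iii) *The levels $j>j_1$.* Use (2.3), $\|\cdot\|_{\ell_p}\le\|\cdot\|_{\ell_r}$ and Lemma 2.1. This part has norm

$$\lesssim\sum_{j>j_1}2^{j(\frac12-\frac1p-\frac D2)}=\sum_{j>j_1}2^{-jN'}\lesssim T.\qquad\square$$

**Theorem 3.4** (Wang, Wang and Zhou [8]) *Let $\varphi$ be orthonormal, compactly supported and $N+1$ regular. Suppose that $0<g_1\le g\le g_2<\infty$, $1\le r<p<\infty$ and $N>1/r$. Define $\hat f_n$ by (3.1)–(3.4), with a fixed $c\ge2K+4$. Then, for $n\ge2$,*

$$\sup_{f\in\tilde W_r^N(A,L)}E\|\hat f_n-f\|_p\lesssim\begin{cases}(\ln n)^{c_3}\,n^{-\frac N{2N+1}},&r>\frac p{2N+1},\\[4pt](\ln n)^{c_4}\big(\frac{\ln n}n\big)^{\frac{N'}{2(N-1/r)+1}},&r=\frac p{2N+1},\\[4pt]\big(\frac{\ln n}n\big)^{\frac{N'}{2(N-1/r)+1}},&r<\frac p{2N+1},\end{cases}$$

*where one may take $c_3=\frac{p-r}{2r(2N+1)}$ and $c_4=1$.*

*Proof* We first check the conditions of Lemma 3.3. If $p<p_*$, then

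$$\frac{ND}{2N+1}=N-\frac1r+\frac1{p_*}<N'<N,$$

so the exponent in (3.3) lies strictly between $1/(2N+1)$ and $1/D$. If $p\ge p_*$, then $0<1-2/p<1$. Since $D>1$, in both cases $1\le j_0\le j_1$ and $j_12^{j_1}\le n$ for large $n$. The finitely many other $n$ affect only the constant, because $\|f\|_p\lesssim1$ and the empirical coefficients at level $j$ are bounded by $B2^{j/2}$.

Next, $\min(|\beta|,\delta)^p\le\delta^{p-r}|\beta|^r$. Together with (2.3), Lemma 2.1 and (2.1), this gives

$$\|U\|_p\lesssim\sum_{j=j_0}^{j_1}a_j,\qquad a_j^p:=2^{j(p/2-1)}\,\delta^{p-r}\,2^{-jrD/2}=\delta^{p-r}2^{j(p-p_*)/2}.$$

Suppose that $p<p_*$. Then $a_j$ decreases geometrically, so $\|U\|_p\lesssim a_{j_0}$. Condition (3.2) says that $2^{j_0p_*}\sim\delta^{2(p-r)}n^p$, that is, $a_{j_0}\sim V$. The first bound follows from Lemma 3.3, since

$$V\sim(\ln n)^{c_3}n^{-\frac N{2N+1}},\qquad T\sim n^{-\frac N{2N+1}}.$$

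Suppose that $p\ge p_*$. Condition (3.3) says that $\delta\sim2^{-j_1D/2}$, so (2.1) and (3.2) give

$$a_{j_1}\sim T\sim\Big(\frac{\ln n}n\Big)^{N'/D},\qquad V\sim n^{-N'/D}\lesssim T.\tag{3.5}$$

If $p>p_*$, then $a_j$ increases geometrically and $\|U\|_p\lesssim T$. If $p=p_*$, the $O(\ln n)$ terms $a_j$ are equal and $\|U\|_p\lesssim T\ln n$. Lemma 3.3 gives the remaining two bounds. □

**Remark** The statement in [8] leaves $c_3$ and $c_4$ unspecified. Our $c_3$ is the exponent appearing in formulas (3.12)–(3.14) of that paper.

## 4 Optimality

For $r\le p/(2N+1)$, a minimax lower bound of order $(\ln n/n)^{N'/D}$ is stated in [8, Theorem 4.1]. We neither use nor reprove it. At $r=p/(2N+1)$, the upper bound in [8] exceeds this order by a logarithmic factor and is described there as sub-optimal.

We remove that factor by estimating $U$ pointwise. The local scale used below corresponds to the ideal window of spatially adaptive regression over Sobolev balls [14]. The count of dyadic intervals is of the kind used in [15].

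**Theorem 4.1** *Under the assumptions of Theorem 3.4, if $r=p/(2N+1)$, then*

$$\sup_{f\in\tilde W_r^N(A,L)}E\|\hat f_n-f\|_p\lesssim\Big(\frac{\ln n}n\Big)^{\frac{N'}{2(N-1/r)+1}}.$$

*Thus one may take $c_4=0$.*

*Proof* Here $a_{j_1}^p=\delta^{p-r}$. By Lemma 3.3 and (3.5), it suffices to prove $\|U\|_p^p\lesssim\delta^{p-r}$.

Let $d\nu=|f^{(N)}|^r\,dx$ and $\gamma=rD/2=p/2-1>0$. We have $\nu(\mathbb R)\le L^r$, and $\nu\ne0$ by (2.4). Call a dyadic interval $Q=2^{-j}[k,k+1)$, $j,k\in\mathbb Z$, *heavy* if

$$|Q|^\gamma\nu(Q)>\delta^r.$$

The lengths of heavy intervals are bounded below, so each heavy interval contains a minimal heavy one. The minimal ones are disjoint. Summing over their dyadic ancestors gives

$$\sum_{Q\text{ heavy}}|Q|^{-\gamma}\le\sum_{Q\text{ minimal}}\ \sum_{i\ge0}(2^i|Q|)^{-\gamma}\lesssim\delta^{-r}\sum_{Q\text{ minimal}}\nu(Q)\lesssim\delta^{-r}.\tag{4.1}$$

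Put $Q^*=\{x:\operatorname{dist}(x,Q)\le2B|Q|\}$. Fix $x$, and choose a shortest heavy $Q$ with $x\in Q^*$. Such intervals exist, since every sufficiently long ancestor of a dyadic interval of positive $\nu$-measure qualifies. Write $|Q|=2^{-J}$.

The window $W=[x-B2^{-J},x+B2^{-J}]$ meets at most $4B+1$ dyadic intervals of length $2^{-J-1}$. By the choice of $Q$, none of them is heavy, so $\nu(W)\lesssim\delta^r2^{J\gamma}$. If $j>J$ and $\psi_{jk}(x)\ne0$, then $I_{jk}\subset W$, and Lemma 2.1 gives $|\beta_{jk}|\lesssim\delta\,2^{-(j-J)D/2}$. Since $D>1$,

$$U(x)\lesssim\delta\sum_{j\le J}2^{j/2}+\delta\sum_{j>J}2^{j/2}2^{-(j-J)D/2}\lesssim\delta\,2^{J/2}=\delta|Q|^{-1/2}.$$

Therefore $U(x)^p\lesssim\delta^p\sum_{Q\text{ heavy}}|Q|^{-p/2}I\{x\in Q^*\}$ for every $x$. Integrating and using (4.1), we obtain

$$\|U\|_p^p\lesssim\delta^p\sum_{Q\text{ heavy}}|Q|^{-\gamma}\lesssim\delta^{p-r}.\qquad\square$$
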